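# Retrospective Gauss quadrature for determinantal sampling: a fourth-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The retrospective sampler of Li, Sra and Jegelka runs a Markov chain for a determinantal point process exactly, by tightening Gauss–Radau bounds on a form $u^\top A^{-1}u$ until they settle the next transition. We ask how many Lanczos iterations a transition takes. For a kernel with spectrum in $[a,b]$ and $\kappa=b/a$, the convergence rate of quadrature suggests $\sqrt\kappa$. We prove that for $b\ge1$ the largest possible expected cost at stationarity is $\min\{\kappa^{1/2},\,b^{1/2}\kappa^{1/4}\}$, up to absolute constants. For kernels of bounded norm, the cost is thus governed by the *fourth* root of the condition number. The saving is due to repulsion: on uniformly random subsets the square root is necessary. The remaining dependence on $\kappa$ is a cost of certification, since the plain Gauss estimate gives the correct decision after $O(1+b)$ expected iterations, even for singular kernels. We also obtain fourth-root bounds for $k$-DPPs and for drawing an exact initial state.

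## 1 Introduction

Many randomized algorithms use a numerical quantity only to compare it with a random threshold. Such a comparison can be made exactly from any interval that contains the quantity and excludes the threshold. Li, Sra and Jegelka [1] apply this principle to *bilinear inverse forms* (BIFs) $u^\top A^{-1}u$, where $A$ is positive definite. They show that Gauss–Radau quadrature produces nested intervals that shrink geometrically. They then use these intervals to accelerate samplers for determinantal point processes (DPPs).

The cost of their sampler is determined by the number of Lanczos iterations per transition. Their rates bound its expectation by $O(\sqrt\kappa\log 2\kappa)$, where $\kappa$ is the condition number of the kernel. The square root looks unavoidable, since it is optimal for solving general positive definite systems [2, 3].

However, the sampler does not meet arbitrary systems. Its matrix is a principal submatrix drawn with probability proportional to its determinant, and its vector is part of another column of the same kernel. *What does quadrature cost on the problems that the chain itself generates?*

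**Contributions.** We answer this question up to constant factors. Let the kernel have spectrum in $[a,b]$, and put

$$\kappa=b/a,\qquad \Gamma(a,b)=\min\{\kappa^{1/2},\ b^{1/2}\kappa^{1/4}\}.$$

- For $b\ge1$, a stationary transition takes at most $3\Gamma(a,b)$ expected iterations, whatever the size of the ground set (Theorems 2 and 3).
- This order is attained for all $b\ge 1$ and $0<a\le b$, by kernels with constant diagonal (Theorem 4). On uniformly random subsets the worst-case order is $\sqrt\kappa$ (Theorem 6).
- The Gauss estimate reaches the correct decision in expected time independent of $a$ (Theorem 7). For bounded $b$, every error-free rule based on the same Lanczos coefficients needs order $\kappa^{1/4}$ iterations on some kernel (Theorem 8).
- Fourth-root upper bounds also hold for the $k$-DPP chain of [1] and for exact initialization (Theorems 9 and 10).

**Related Work.** Golub and Meurant [4] give a full account of quadrature for matrix forms. Our upper bound uses three known ingredients. Meurant and Tichý [5] bound the Gauss–Radau gap by a squared residual divided by $a$. The minimal Krylov residual is $O(b\|A^{-1}u\|/i^2)$ after $i$ steps; see Nemirovsky [6], and [7] for a recent backward-error version. Finally, Mutný, Dereziński and Krause [8] and Fanuel, Schreurs and Suykens [9] prove that the zero-padded inverse of a DPP submatrix has expectation $(I+L)^{-1}$.

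The closest work in spirit is [9], which interprets this identity as implicit regularization and observes improved conditioning experimentally. Conditioning alone cannot explain our result. In our examples the sampled submatrix has condition number exactly $\kappa$ with high probability. We know of no earlier dimension-free bound below $\sqrt\kappa$ for the sampler, and of no lower bound on its stationary cost.

Deciding by successive bounds goes back at least to Devroye's series method [10]; Bardenet and Titsias [11] use it for DPP parameter inference. Other DPP samplers reduce the task to dense linear algebra on matrices of order at least the sample size [12, 13]. Our subject is the cost of the quadrature-based sampler, and we do not claim that it is the fastest way to sample a DPP.

## 2 Motivating Applications

**Determinantal point processes.** An $N\times N$ kernel $L\succeq0$ defines the distribution $\pi(Y)=\det L_Y/\det(I+L)$ on subsets of $[N]$. Its inclusion probabilities are the principal minors of $I-(I+L)^{-1}$ [14]. Unless stated otherwise, $aI\preceq L\preceq bI$ with $a>0$. We write $S+y$ and $S-y$ for adding and removing an item.

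From state $Y$, the Metropolis chain draws $y\in[N]$ and $p\in(0,1)$, uniformly and independently. Set

$$S=Y-y,\quad A=L_S,\quad u=L_{S,y},\quad x=A^{-1}u,\quad g=u^\top x,\quad s=L_{yy}-g .$$

Then $\pi(S+y)=s\,\pi(S)$. Let $\vartheta=p$ if $y\notin Y$, and $\vartheta=1/p$ if $y\in Y$. The next state is $Y'=S+y$ if $s\ge\vartheta$, and $Y'=S$ otherwise. For each fixed $y$, this update preserves $\pi$. (The pseudocode in the arXiv version of [1] uses $p$ for deletions too; detailed balance requires $1/p$.) A transition therefore compares the BIF $g$ with $t=L_{yy}-\vartheta$.

**Fixed-size samples.** A $k$-DPP is $\pi$ conditioned on $|Y|=k$. Its chain swaps two items, and each decision involves two BIFs.

**Nearly singular kernels.** Laplacians and Gaussian kernel matrices are often made definite by adding a small multiple of the identity; the real-data experiments of [1] add $10^{-3}I$. The dependence of the cost on $a$ determines how expensive it is to make this perturbation smaller.

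## 3 Background on Gauss Quadrature

Let $\mu$ be the spectral measure of $(A,u)$, defined by $\int f\,d\mu=u^\top f(A)u$. Each Lanczos iteration uses one product with $A$. After $i$ iterations, the coefficients $\alpha_1,\beta_1,\dots,\alpha_i,\beta_i$ determine three rules for $\mu$ [4].

The Gauss rule has $i$ nodes and is exact up to degree $2i-1$. The left and right Gauss–Radau rules have $i$ free nodes and one prescribed node, at $a$ and $b$ respectively, and are exact up to degree $2i$. All three have positive weights and nodes in $[a,b]$. We denote their estimates of $g=\int\lambda^{-1}d\mu$ by $g_i$, $g_i^{\rm lr}$ and $g_i^{\rm rr}$. Once $i$ reaches the number of support points of $\mu$, all three equal $g$.

**Theorem 1** ([1, 4])**.** *For every $i$, we have $g_i\le g_i^{\rm rr}\le g\le g_i^{\rm lr}$.*

The *judge* of [1] decides whether $t<g$ by iterating until time

$$T=\min\{i\ge1:\ t<g_i^{\rm rr}\ \text{ or }\ t\ge g_i^{\rm lr}\}.$$

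Write $\gamma_i=g_i^{\rm lr}-g_i^{\rm rr}$ for the gap. If $T>i$, then $|t-g|\le\gamma_i$. Appendix A derives the estimates

$$\gamma_i\le\frac{b^2\|x\|^2}{a(i+1)^4},\qquad g-g_i\le\frac{b\|x\|^2}{(i+1)^2}.\tag{3.1}$$

They are useful when $x=A^{-1}u$ is short, and we will see that repulsion makes it short on average.

## 4 Main Theoretical Results

We address three questions: how fast the judge is at stationarity, whether that bound is sharp, and what the iterations are spent on. Proofs are in Appendices B and C. Throughout, $c$ denotes a positive absolute constant.

### 4.1 Upper Bounds

Our first result concerns $Y\sim\pi$. By the ergodic theorem, it also bounds the long-run average cost from any initial state.

**Theorem 2** (Stationary cost)**.** *If $Y\sim\pi$, then for every $i\ge1$,*

$$\mathbb P(T>i)\le\frac{4b^2\kappa}{(i+1)^4},\qquad\text{and}\qquad \mathbb E T\le1+2\,b^{1/2}\kappa^{1/4}.$$

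The norm $b$ appears separately because rescaling $L$ changes the DPP. When $ab>1$, the following bound has the better order.

**Theorem 3** (Cost in any state)**.** *For every fixed $Y$ and $y$, we have $\mathbb E T\le3\sqrt\kappa$.*

### 4.2 Lower Bounds

Together, these two bounds cannot be improved.

**Theorem 4** (Sharpness)**.** *Let $b\ge1$ and $0<a\le b$. There is a kernel with constant diagonal and extreme eigenvalues $a,b$ such that, for $Y\sim\pi$,*

$$\mathbb P\big(T\ge c\,\Gamma(a,b)\big)\ge1/11 .$$

*This remains true if the judge uses the exact extreme eigenvalues of $L_S$ as its prescribed nodes.*

Since the diagonal is constant, the diagonal preconditioner suggested in [1] does not help on these kernels.

**Corollary 5** (Fourth-root law)**.** *For $b\ge1$ and $0<a\le b$, the stationary cost satisfies*

$$c\,\Gamma(a,b)\ \le\ \sup_{N}\ \sup_{aI\preceq L\preceq bI}\mathbb E T\ \le\ 3\,\Gamma(a,b).$$

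Randomness of the subset is not enough to produce the fourth root.

**Theorem 6** (Uniform subsets)**.** *Let $b\ge1$ and $0<a\le b$. There is a kernel with constant diagonal and extreme eigenvalues $a,b$ for which $\mathbb E T\ge c\sqrt\kappa$ when $Y$ is uniform over all subsets of $[N]$.*

### 4.3 Deciding versus Certifying

Let $T^*$ be the first $i\ge1$ at which the test $t<g_i$ agrees with the test $t<g$. Since $g_i$ increases to $g$, the tests agree from then on.

**Theorem 7** (Time to a correct decision)**.** *Let $0\preceq L\preceq bI$, possibly singular, and let $Y\sim\pi$. Then $\mathbb P(T^*>i)\le2b^2/(i+1)^2$ for $i\ge 1$, and $\mathbb ET^*\le1+3b$.*

The sampler cannot tell when $T^*$ has passed, and a better stopping rule would not change this. Call a rule a *Lanczos judge* if it sees only $\vartheta$, $L_{yy}$, $\|u\|$ and the successive Lanczos coefficients of $(A,u)$. It may be randomized. It must decide whether $s\ge\vartheta$ without error whenever $L_{S+y}$ has spectrum in $[a,b]$. This promise is stronger than the one used in [1], which concerns only $L_S$.

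**Theorem 8** (Time to a certificate)**.** *Let $0<a\le1\le b$. There is a kernel with spectrum in $[a,b]$ on which the stationary iteration count $T$ of every Lanczos judge satisfies*

$$1+\mathbb ET\ge c\min\{a^{-1/2},\ b^{1/2}a^{-1/4}\}.$$

For fixed $b\ge1$, the Gauss–Radau judge thus has the optimal worst-case order $\kappa^{1/4}$ among Lanczos judges.

## 5 Algorithmic Results and Applications

### 5.1 Retrospective Markov Chain for $k$-DPPs

The swap chain picks $v\in Y$ and $y\notin Y$ uniformly. Let $s_v$ and $s_y$ be their Schur complements with respect to $S=Y-v$. The swap is accepted if $ps_v<s_y$.

The scheme of [1] encloses both BIFs, with gaps $\gamma^v$ and $\gamma^y$. After one iteration on each, it refines the form for $v$ if $p\gamma^v>\gamma^y$, and the form for $y$ otherwise. It stops once the sign of $ps_v-s_y$ is known. Here $T$ counts the iterations on both forms.

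**Theorem 9.** *Let $2\le k<N$, and let $\Sigma_k$ be the sum of the $N-k+1$ smallest eigenvalues of $L$. At stationarity,*

$$\mathbb ET\le2+4\Big(\frac{Nkb^2}{\Sigma_k^2}\Big)^{1/4}\kappa^{1/4}.$$

*In particular, $\mathbb ET\le2+6(kb^2\kappa/N)^{1/4}$ if $L$ has unit diagonal and $kb\le N/2$.*

The proof is in Appendix D.

### 5.2 Retrospective Initialization

Theorem 6 shows that the random initialization of [1] can start the chain in expensive states. To avoid this, we combine the judge with the known item-by-item sampler [15, 16], run in random order.

> **Algorithm 1** (Exact initial state)
>
> Start with $S=\emptyset$ and $U=[N]$. While $U\neq\emptyset$:
> 1. Draw $y\in U$ and $p\in(0,1)$ uniformly.
> 2. Let $M=L_{S\cup U}+I_U$, where $I_U$ is the diagonal indicator matrix of $U$.
> 3. Use the judge, with nodes $a$ and $b+1$, to test whether $p<e_y^\top M^{-1}e_y$.
> 4. If the test fails, add $y$ to $S$. In either case, remove $y$ from $U$.
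>
> Return $S$.

**Theorem 10.** *Algorithm 1 returns an exact sample from $\pi$, using at most $N\big(1+3(1+b)^{1/2}a^{-1/4}\big)$ expected Lanczos iterations.*

The proof is in Appendix E. For $a\le1\le b$, initialization followed by $m$ transitions therefore takes at most $(6N+3m)\,\Gamma(a,b)$ expected matrix–vector products, with no burn-in.

### 5.3 Numerical details

All results assume exact arithmetic. The kernels in the lower bounds are large and dense, and their constants have not been optimized. Sparse kernels or nondiagonal preconditioners may permit smaller costs.

## 6 Conclusion

We determined the worst-case stationary cost of the retrospective DPP sampler. For kernels of bounded norm, it grows as the fourth root of the condition number, and all of that growth is spent certifying decisions that are already correct. Two questions remain open. One is whether the same law holds at every step of a chain started from the empty set. The other is whether a different Lanczos judge can recover the factor $b^{1/4}$ that separates Theorems 2 and 8 for small $a$.

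## Appendix A. Further Background on Gauss Quadrature

The facts in this appendix are known [4, 5, 6]; we prove them for completeness. Let $\mathcal P_i$ be the set of real polynomials $q$ of degree at most $i$ with $q(0)=1$. Put $\rho_i=\min_{q\in\mathcal P_i}\|q(A)u\|$.

**Lemma 11.** *We have*

$$g-g_i=\min_{q\in\mathcal P_i}\int\frac{q^2}{\lambda}\,d\mu,\qquad g_i^{\rm lr}-g=\min_{q\in\mathcal P_i}\int q^2\Big(\frac1a-\frac1\lambda\Big)d\mu .$$

*Hence $\gamma_i\le\rho_i^2/a$. If $\mu$ is supported in $[2a,b]$, then also $g_i^{\rm lr}-g\ge\rho_i^2/(2a)$.*

*Proof.* If $\mu$ has at most $i$ support points, all terms vanish. Otherwise, let $\nu$ be the Gauss rule. It integrates the polynomial $(1-q^2)/\lambda$ exactly, so

$$g-g_i=\int q^2\lambda^{-1}d\mu-\int q^2\lambda^{-1}d\nu .$$

The last integral is nonnegative, and it vanishes when the roots of $q$ are the nodes. This proves the first formula.

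For the second, argue in the same way with the left Gauss–Radau rule and the polynomial $1/\lambda+q^2(1/a-1/\lambda)$, which has degree at most $2i$. Equality holds when the roots of $q$ are the free nodes.

Inserting one $q$ in both formulas gives $\gamma_i\le g_i^{\rm lr}-g_i\le\rho_i^2/a$. The last claim follows from $1/a-1/\lambda\ge1/(2a)$ on $[2a,b]$. ∎

Define the Fejér polynomial $q_i\in\mathcal P_i$ by

$$q_i(b\sin^2\phi)=\frac{\sin^2((i+1)\phi)}{(i+1)^2\sin^2\phi}.$$

On $[0,b]$ it satisfies

$$0\le q_i(\lambda)\le1,\qquad \lambda q_i(\lambda)\le b/(i+1)^2.\tag{A.1}$$

Since $u=Ax$, we get $\rho_i\le b\|x\|/(i+1)^2$ and $g-g_i\le x^\top Aq_i(A)^2x\le b\|x\|^2/(i+1)^2$. This proves (3.1).

## Appendix B. Proofs of the Upper Bounds

Define $V=\|x\|^2$ if $y\notin Y$, and $V=\|x\|^2/s$ if $y\in Y$. The next lemma is where repulsion enters.

**Lemma 12.** *If $0\preceq L\preceq bI$ and $Y\sim\pi$, then $\mathbb EV\le2b$.*

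*Proof.* Since $\pi(S+y)=s\,\pi(S)$, deletions contribute no more to $\mathbb EV$ than insertions. Therefore

$$\mathbb EV\le\frac2N\sum_{S:\,\pi(S)>0}\pi(S)\sum_{y\notin S}\|L_S^{-1}L_{S,y}\|^2 .$$

The inner sum is at most $\operatorname{tr}\big(L_S^{-1}(L^2)_SL_S^{-1}\big)\le b\operatorname{tr}L_S^{-1}$, because $L^2\preceq bL$. By Cramer's rule, $\pi(S)\operatorname{tr}L_S^{-1}=\sum_{v\in S}\pi(S-v)$. The sum of this expression over $S$ is at most $N$, as also follows from the identity of [8, 9]. ∎

**Lemma 13.** *Given $Y$ and $y$, for every $z\ge0$,*

$$\mathbb P\big(|\vartheta-s|\le z\|x\|^2\big)\le2zV,\qquad \mathbb P\big(0<\vartheta-s\le z\|x\|^2\big)\le zV.$$

*Proof.* This is immediate when $\vartheta=p$. When $\vartheta=1/p$, use $|1/p-s|\ge s\,|1/s-p|$ and the fact that the two differences have the same sign. ∎

**Proof of Theorem 2.** Note that $g-t=\vartheta-s$. By (3.1) and Lemmas 12 and 13,

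$$\mathbb P(T>i)\le\frac{2b^2\,\mathbb EV}{a(i+1)^4}\le\frac{4b^2\kappa}{(i+1)^4}.$$

A tail bound $C/(i+1)^4$ for all $i\ge1$ implies

$$\mathbb ET\le1+\int_0^\infty\min\{1,Cz^{-4}\}\,dz=1+\tfrac43C^{1/4}.\tag{B.1}$$

Finally, $\tfrac43\sqrt2<2$. ∎

**Proof of Theorem 3.** Extend $x$ by a zero in position $y$. Then

$$s=(e_y-x)^\top L_{S+y}(e_y-x)\ge a\|x\|^2.\tag{B.2}$$

Let $d=\lfloor\sqrt{2\kappa}\rfloor$. By (A.1), we have $\lambda q_d\le a/2$ and $q_d\le1/2$ on $[a,b]$. Using $q_d^{\,k}$ in Lemma 11 gives $\gamma_{kd}\le4^{-k}a\|x\|^2\le4^{-k}s$. The density of $\log\vartheta$ is at most $1$, so for $k\ge1$,

$$\mathbb P(T>kd)\le\log\frac{1+4^{-k}}{1-4^{-k}}\le3\cdot4^{-k}.$$

Thus $\mathbb ET\le d\sum_{k\ge0}\mathbb P(T>kd)\le2d\le3\sqrt\kappa$. ∎

**Proof of Theorem 7.** The matrix $L_S$ is almost surely positive definite, and the second estimate in (3.1) does not involve $a$. If $T^*>i$, then $g_i\le t<g$, so $0<\vartheta-s\le b\|x\|^2/(i+1)^2$. Lemmas 12 and 13 give the tail bound. Integrating it as in (B.1) gives $\mathbb ET^*\le1+2\sqrt2\,b$. ∎

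## Appendix C. Proofs of the Lower Bounds

We must build a kernel whose own samples are hard for quadrature. We use many pairs of nearly identical items. The DPP rarely selects both members of such a pair, but each pair that it does select contributes a small eigenvalue. A weak random coupling makes these eigenvalues visible from most other items.

### C.1 An extrapolation lemma

Let $\xi_j=j$ for $j\le3$, and $\xi_j=9(j-3)^2$ for $j\ge4$. For $\theta>0$, put

$$I_j=\big[\theta(\xi_j-j/12),\ \theta(\xi_j+j/12)\big]\subset(0,10\theta j^2].$$

We have $|\xi_k-\xi_j|\ge j/6$ whenever $k\ne j$. In particular, these intervals are disjoint.

**Lemma 14.** *Let $n\ge4$ and $m_0>0$. Suppose a measure $\sigma$ satisfies $\sigma(I_j)\ge m_0j^{-4}$ for all $j\le n$. Then $\int q^2d\sigma\ge c\,m_0\,q(0)^2$ for every polynomial $q$ of degree less than $n$.*

*Proof.* Let $\theta z_j$ minimize $|q|$ on $I_j$. Lagrange interpolation gives

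$$q(0)=\sum_j\ell_j\,q(\theta z_j),\qquad |\ell_j|=\prod_{l\ne j}\frac{z_l}{|z_l-z_j|}.$$

By Cauchy–Schwarz, it suffices to bound $\sum_jj^4\ell_j^2$ by an absolute constant.

For $1\le k\le n'=n-3$, write $z_{k+3}=9\nu_k^2$ with $|\nu_k-k|\le1/4$. Consider $P_k=\prod_{l\ne k}\nu_l^2/|\nu_l^2-\nu_k^2|$. When $\nu_l=l$ for all $l$, this product equals

$$\frac{2\,(n'!)^2}{(n'-k)!\,(n'+k)!}\le2 .$$

In general, each factor is largest when its two nodes move toward each other by $1/4$. Hence

$$P_k\le2\prod_{l>k}\Big(1-\frac1{4l}\Big)^2\frac{l-k}{l-k-\frac12}\ \prod_{l<k}\Big(1+\frac1{4l}\Big)^2\frac{k-l}{k-l-\frac12}.$$

Using $\prod_{d=1}^Jd/(d-\frac12)\le2\sqrt J$ and $1+z\le e^z$, we obtain

$$P_k\le2\cdot\sqrt{\tfrac{k+1}{n'+1}}\cdot2\sqrt{n'}\cdot\sqrt{ek}\cdot2\sqrt k\le19k^{3/2}.$$

The first three nodes are at most $13/4$, while $z_{k+3}\ge8k^2$. Each of them therefore contributes a factor at most $k^{-2}$, and $|\ell_{k+3}|\le19k^{-9/2}$. The weights $\ell_1,\ell_2,\ell_3$ are bounded as well, because their nodes are at least $1/2$ apart and $\prod_k(1-13/(32k^2))^{-1}$ converges. The required sum is thus bounded. ∎

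### C.2 The hard kernels

Fix $\eta=10^{-7}$ and a sufficiently large absolute constant $K\ge16$. For $b\ge1$, set

$$\theta=K\max\{a,\sqrt{a/b}\},\qquad n=\Big\lfloor\tfrac1{20}\sqrt{b/\theta}\Big\rfloor=\Big\lfloor\frac{\Gamma(a,b)}{20\sqrt K}\Big\rfloor .$$

**Proposition 15.** *Suppose $n\ge4$. There is a kernel with constant diagonal and extreme eigenvalues $a,b$ such that, for $Y\sim\pi$ and independent uniform $y$, the following hold together with probability at least $1/11$:*

1. *$y\in Y$ and $s\ge b/40$.*
2. *$y$ belongs to a direct summand of $L$ whose spectrum lies in $[8a,b]$.*
3. *$\|q(L_Y)e_y\|^2\ge400\,q(0)^2/\kappa$ for every polynomial $q$ of degree less than $n$.*
4. *Both $a$ and $b$ are eigenvalues of $L_{Y-y}$.*

*Proof.* Put

$$h=\frac{a+b}2,\qquad\tau=\min\{1,\theta\},\qquad\delta=\max\{1/b,\tau\},\qquad\varepsilon=\frac{\eta\theta}\delta .$$

Then $\varepsilon\le\eta\theta b$ and $\varepsilon\le\eta\max\{1,\theta\}$. Since $\theta\le b$, these imply $\varepsilon\le\eta\sqrt{\theta b}$. Also $\varepsilon\tau=\eta\min\{b\theta^2,\theta\}$. Consequently,

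$$\frac\varepsilon h\le\frac\eta{10n},\qquad\varepsilon\tau\ge\eta Ka,\qquad I_j\subset(0,b/40]\quad(j\le n).\tag{C.1}$$

*Construction.* We let $r\to\infty$ with $a,b$ fixed. Take $r$ items called *hubs*. For each $j\le n$, take $\lceil\eta rj^{-4}\rceil$ *pairs* of items of type $j$, giving $m$ pairs in total. For a pair $v$ of type $j$, put $\lambda_v=\theta\xi_j$, and let $\Lambda=\operatorname{diag}(\lambda_v)$. Let $Q$ be a Haar-distributed $r\times m$ matrix with orthonormal columns.

Use the orthonormal basis consisting of the hubs, the normalized differences within pairs, and the normalized sums within pairs. In this basis, define

$$L^0=\begin{pmatrix}hI&\sqrt{h\varepsilon}\,Q&0\\ \sqrt{h\varepsilon}\,Q^\top&\Lambda+\varepsilon I&0\\0&0&(2h-\varepsilon)I-\Lambda\end{pmatrix}.$$

Let $L$ be the direct sum of $L^0$ and $\lceil\sqrt r\rceil$ extra $2\times2$ blocks, each with diagonal $h$ and eigenvalues $a,b$. In the item basis, every diagonal entry of $L$ is $h$. For large $r$, more than $99\%$ of the items are hubs.

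A rotation of the hub space splits $L^0$ into scalars in $[h,b]$ and $2\times2$ blocks. These blocks have determinant $h\lambda_v$ and trace $h+\lambda_v+\varepsilon\le b$. So the spectrum of $L^0$ lies in $[\theta/2,b]\subset[8a,b]$ and does not depend on $Q$. This gives property 2 for every hub.

We now draw $Q$, and then $Y\sim\pi$. Let $H$ and $O$ be the selected and omitted hubs. Let $R$ and $D$ be the pairs of $L^0$ with one and two selected members, respectively. Let $D_j\subset D$ consist of those of type $j$.

*Step 1: set sizes.* The hub block of $(I+L)^{-1}$ has eigenvalues $(1+h)^{-1}$ and $\big(1+h\frac{1+\lambda_v}{1+\lambda_v+\varepsilon}\big)^{-1}$. Since $\varepsilon\le1+\lambda_v$, every hub $y$ satisfies

$$\mathbb P(y\notin Y)\le\frac2{2+h}\le\frac4{4+b}.\tag{C.2}$$

The block of $(I+L)^{-1}$ on the differences and sums is diagonal. Put $\lambda'_v=\lambda_v+\varepsilon/(1+h)\in[\lambda_v,2\lambda_v]$ and $d_v=2h-\varepsilon-\lambda_v\ge1/2$. For a pair of type $j$,

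$$\mathbb P(v\in D)=\frac{\lambda_v'}{1+\lambda_v'}\cdot\frac{d_v}{1+d_v}\in[\tau/6,\ 18j^2\tau].$$

Given $Q$, the selections in different pairs are independent, and the hub indicators have nonpositive covariances. By Chebyshev's inequality, with probability $1-o(1)$,

$$|O|\le\frac{5r}{5+b},\qquad|D|\le30\eta\tau r,\qquad|D_j|\ge\frac{\eta\tau r}{7j^4}\quad(j\le n).\tag{C.3}$$

In particular, $|O|\le5\delta r$ and $|D|\le\delta r$. In Steps 2–4 we condition on a set $Y$ satisfying (C.3).

*Step 2: the conditional law of $Q$.* In $L_Y$, the extra blocks and the sum coordinates of $D$ decouple. After changing signs of basis vectors, the remaining block, indexed by $H,R,D$, is

$$B=\begin{pmatrix}hI&\sqrt{h\varepsilon/2}\,Q_{HR}&\sqrt{h\varepsilon}\,Q_{HD}\\ \sqrt{h\varepsilon/2}\,Q_{HR}^\top&hI&0\\ \sqrt{h\varepsilon}\,Q_{HD}^\top&0&\Lambda_D+\varepsilon I\end{pmatrix}.$$

Since $Q^\top Q=I$, the Schur complement of its hub block is

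$$\Omega+X^\top X,\quad\text{where}\quad \Omega=\operatorname{diag}\big((h-\varepsilon/2)I,\ \Lambda_D\big),\quad X=\big[\sqrt{\varepsilon/2}\,Q_{OR},\ \sqrt\varepsilon\,Q_{OD}\big].\tag{C.4}$$

Thus $\det L_Y$ depends on $Q$ only through the factor $w=\det(I+X\Omega^{-1}X^\top)\ge1$. The normalizer $\det(I+L)$ does not depend on $Q$. So, given $Y$, the density of $Q$ relative to Haar measure is proportional to $w$, and is at most $w$.

Let $Z=\|Q_{OD}\|\le1$. Bounding the log-determinant by a trace gives

$$\log w\le\frac\varepsilon h|O|+\frac\varepsilon\theta|D|Z^2\le\eta\big(|O|+rZ^2\big).$$

We use the following estimate [17]. For a standard Gaussian $k\times l$ matrix, the largest singular value exceeds $\sqrt k+\sqrt l+z$ with probability at most $e^{-z^2/2}$. When $k\ge l$, the same bound holds for the smallest singular value falling below $\sqrt k-\sqrt l-z$.

Under Haar measure, the columns of $Q$ indexed by $D$ have the law of $\mathcal G(\mathcal G^\top\mathcal G)^{-1/2}$, where $\mathcal G$ is Gaussian of size $r\times|D|$. Hence $Z\,\sigma_{\min}(\mathcal G)\le\|\mathcal G_{O,:}\|$. Using $Z\le1$, we find that

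$$\zeta=\tfrac12\Big(\sqrt r\,Z-\sqrt{|O|}-2\sqrt{|D|}\Big)_+$$

satisfies $\mathbb P_{\rm Haar}(\zeta>z)\le2e^{-z^2/2}$. It follows that $\mathbb E_{\rm Haar}\,e^{\zeta^2/4}\le3$.

Now $rZ^2\le3|O|+12|D|+12\zeta^2$, so $\log w\le32\eta\delta r+\zeta^2/8$. Therefore

$$\mathbb P\big(\zeta^2>400\eta\delta r\mid Y\big)\le3e^{32\eta\delta r-50\eta\delta r}=o(1).$$

Outside this event, $Z\le\sqrt{5/(5+b)}+51\sqrt{\eta\delta}$, and so

$$Z^2\le\min\{6\delta,\ 9/10\}.\tag{C.5}$$

*Step 3: eigenvalues and eigenvectors.* Assume (C.5). Let $G$ be the block of $B$ on $H\cup R$, and let $F$ be the block coupling it to $D$. By (C.1), $G\succeq hI/2$. For $0\le z\le h/4$, the Schur complement of $G-zI$ in $B-zI$ is

$$\Lambda_D-zI+E(z),\qquad E(z)=\varepsilon I-F^\top(G-zI)^{-1}F.$$

By (C.4), $B-\operatorname{diag}(0,0,\Lambda_D)\succeq0$, which gives $E(0)\succeq0$. The hub block of $(G-zI)^{-1}$ is at least $I/h$, so

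$$E(0)\preceq\varepsilon\,Q_{OD}^\top Q_{OD}\preceq6\eta\theta I.$$

Moreover, $0\preceq(G-zI)^{-1}-G^{-1}\preceq(4z/h)G^{-1}$, and $F^\top G^{-1}F\preceq\varepsilon I$. Thus, at either endpoint $z$ of $I_j$,

$$\|E(z)\|\le6\eta\theta+4z\varepsilon/h\le10\eta\theta j<\theta j/12 .$$

Such an endpoint is at distance at least $\theta j/12$ from every $\lambda_v$. The Schur complement therefore has the same inertia as $\Lambda_D-zI$. It follows that $B$ has exactly $|D_j|$ eigenvalues in $I_j$.

Let $f$ be a unit eigenvector with eigenvalue $z\in I_j$. Its part on $H\cup R$ is $-(G-zI)^{-1}Ff_D$, which has norm at most $4\sqrt{\varepsilon/h}\,\|f_D\|\le\|f_D\|$. So $\|f_D\|^2\ge1/2$. The rows of $F$ in $R$ vanish, and the lower bound on the hub block of $(G-zI)^{-1}$ gives

$$\|f_H\|^2\ge\frac\varepsilon h\|Q_{HD}f_D\|^2\ge\frac\varepsilon h(1-Z^2)\|f_D\|^2\ge\frac\varepsilon{20h}.$$

*Step 4: the spectral measure at a hub.* Let $\Pi_j$ be the hub block of the spectral projector of $B$ for $I_j$. By Step 3, (C.1) and (C.3),

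$$\frac{\operatorname{tr}\Pi_j}{|H|}\ge\frac{\eta\tau\varepsilon}{140\,hj^4}\ge\frac{\eta^2K}{140\,\kappa j^4}.$$

Multiplying $Q_{H,:}$ on the left by an orthogonal matrix preserves $w$ and $Z$, and conjugates $\Pi_j$. In particular, it preserves the conditional law of $Q$. So for $y\in H$, the entry $(\Pi_j)_{yy}$ has the law of $\omega^\top\Pi_j\omega$, where $\omega$ is an independent uniform unit vector in $\mathbb R^H$.

Given $\Pi_j$, this quadratic form has mean $\operatorname{tr}\Pi_j/|H|$ and variance at most $2/|H|\le12/r$. With probability $1-o(1)$, therefore,

$$(\Pi_j)_{yy}\ge\frac{\eta^2K}{200\,\kappa j^4}\qquad\text{for all }j\le n.$$

The left side is the mass of $I_j$ under the spectral measure of $(L_Y,e_y)$. For a large enough absolute constant $K$, Lemma 14 gives property 3.

*Step 5: the remaining properties.* By (C.2), each hub is selected with probability at least $1/5$. Since $\pi(S+y)=s\,\pi(S)$,

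$$\mathbb P(y\in Y,\ s<h/20)\le\frac h{20}\,\mathbb P(y\notin Y)\le\frac1{10}.$$

Thus each hub has property 1 with probability at least $1/10$. With probability $1-o(1)$, some extra block has both items selected, which gives property 4. All four properties therefore hold with probability at least $0.099-o(1)$, averaged over $Q$. For large $r$, some fixed $Q$ achieves $1/11$. ∎

### C.3 Consequences for the judge

In each proof below, the case $n<4$ is trivial after decreasing $c$. We therefore assume $n\ge4$.

**Lemma 16.** *If $(Y,y)$ has properties 1–3, then $g_i^{\rm lr}>L_{yy}$ for all $1\le i\le n-2$.*

*Proof.* We may restrict all matrices to the summand in property 2. Suppose $g_i^{\rm lr}\le L_{yy}$. Lemma 11 gives $\rho_i^2\le2as$, and the argument for (B.2) gives $\|x\|^2\le s/(8a)$.

Choose $z\in\operatorname{span}\{u,\dots,A^{i-1}u\}$ with $\|u-Az\|=\rho_i$. Extend vectors on $S$ by a zero in position $y$. By induction on $i$,

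$$\operatorname{span}\{e_y,u,\dots,A^{i-1}u\}=\operatorname{span}\{e_y,L_Ye_y,\dots,L_Y^ie_y\}.$$

So $e_y-z=\tilde q(L_Y)e_y$ for a polynomial $\tilde q$ of degree at most $i$. Direct multiplication gives

$$L_Y(e_y-z)=s'e_y+(u-Az),\qquad s'=s+x^\top(u-Az)\ge s/2 .$$

The polynomial $q(\lambda)=s'-\lambda\tilde q(\lambda)$ has degree less than $n$, and $\|q(L_Y)e_y\|=\rho_i$. Properties 1 and 3 now give $\rho_i^2\ge100s^2/\kappa\ge\frac52as$, a contradiction. ∎

**Proof of Theorem 4.** At stationarity, $(Y',y)$ has the same law as $(Y,y)$. Hence it has properties 1–4 with probability at least $1/11$.

On that event $y\in Y'$, so $t\ge g\ge g_i^{\rm rr}$, and the first stopping test never succeeds. Since $S=Y'-y$, Lemma 16 gives $g_i^{\rm lr}>L_{yy}>t$ for $i\le n-2$, so the second test fails too. Therefore $T\ge n-1\ge c\,\Gamma(a,b)$. By property 4, the nodes $a,b$ are already the exact extreme eigenvalues of $L_S$. ∎

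**Proof of Theorem 6.** Repeat the construction with $\theta=Ka$, $\tau=\delta=1$ and $\varepsilon=\eta\theta$. Now $n=\lfloor\sqrt{\kappa/K}/20\rfloor$, and (C.1) still holds.

For uniform $Y$, the law of large numbers gives (C.3), with its first bound replaced by $|O|\le5r/6$. Since $Q$ is independent of $Y$, the Haar estimate in Step 2 gives (C.5) directly. Steps 3 and 4 are unchanged.

The hub block of $L^{-1}$ has eigenvalues $1/h$ and $(\lambda_v+\varepsilon)/(h\lambda_v)\le2/h$. So every hub has $s\ge1/(L^{-1})_{yy}\ge b/4$, for every $S$. For some $Q$, properties 1–3 thus hold at a hub with probability at least $1/11$.

For each such $(S+y,y)$, the state $S$ is as likely as $S+y$. From $S$, the insertion of $y$ is accepted with probability at least $1/4$. As in the previous proof, $\mathbb P(T\ge n-1)\ge1/44$. ∎

**Proof of Theorem 8.** Apply Proposition 15 with $ab$ in place of $a$. The resulting kernel has spectrum in $[a,b]$, and $n$ has order $\Gamma(ab,b)=\min\{a^{-1/2},b^{1/2}a^{-1/4}\}$.

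Suppose $(S+y,y)$ has properties 1–3, and let $\sigma$ be the spectral measure of $(L_{S+y},e_y)$. It is supported in $[8a,b]$, and $\int q^2d\sigma\ge400a$ for all $q\in\mathcal P_{n-1}$. In particular, it has at least $n$ support points. Its Jacobi matrix has diagonal $L_{yy},\alpha_1,\alpha_2,\dots$ and off-diagonal $\|u\|,\beta_1,\beta_2,\dots$.

Let $J$ be the $n\times n$ Jacobi matrix of the left Gauss–Radau rule for $\sigma$, with $n-1$ free nodes and prescribed node $a$. Its spectrum lies in $[a,b]$. It agrees with the leading block of the Jacobi matrix of $\sigma$, except in the last diagonal entry [4].

Thus $J$, with its first coordinate as $y$, is a valid input that shows the judge the same data for $n-2$ iterations. By Lemma 11 applied to $\sigma$, its Schur complement satisfies

$$\tilde s=1/(J^{-1})_{11}\le1/200\le s/5 .$$

If $\tilde s<\vartheta\le s$, the two inputs require different answers, and so $T\ge n-1$. Given $y$, the probability that $Y-y=S$ and that $\vartheta$ lies in this range is

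$$\pi(S)\big(\min\{1,s\}-\tilde s\big)+\pi(S+y)(1-1/s)_+=\pi(S)(s-\tilde s)\ge\tfrac45\,\pi(S+y).$$

Summing over these $S$ and averaging over $y$ gives $\mathbb P(T\ge n-1)\ge4/55$. ∎

## Appendix D. The Swap Chain

**Proof of Theorem 9.** Put $\Delta=|ps_v-s_y|$, and $x_j=L_S^{-1}L_{S,j}$ for $j\in\{v,y\}$. While the comparison is undecided, $p\gamma^v+\gamma^y\ge\Delta$. The form chosen for refinement therefore has gap at least $\Delta/2$. By (3.1), form $j$ receives at most

$$\max\big\{1,\ \big(2b^2\|x_j\|^2/(a\Delta)\big)^{1/4}\big\}$$

iterations. Also, $\int_0^1\Delta^{-1/4}dp\le\frac43(2/s_v)^{1/4}$.

Let $\mathcal Z_k=\sum_{|Y|=k}\det L_Y$. The triple $(S,v,y)$ has probability $s_v\det L_S/(k(N-k)\mathcal Z_k)$. Hence $\mathbb E[\|x_v\|^2/s_v]$ and $\mathbb E[\|x_y\|^2/s_v]$ both equal

$$W=\frac1{k\mathcal Z_k}\sum_{|S|=k-1}\det L_S\sum_{j\notin S}\|L_S^{-1}L_{S,j}\|^2\le\frac{b(N-k+2)\mathcal Z_{k-2}}{k\mathcal Z_k}.$$

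The inequality follows from the computation in Lemma 12. Jensen's inequality now gives $\mathbb ET\le2+4(b^2W/a)^{1/4}$.

Since $\mathcal Z_j$ is the $j$th elementary symmetric polynomial in the eigenvalues $\lambda_1,\dots,\lambda_N$ of $L$,

$$j\mathcal Z_j=\sum_{|J|=j-1}\Big(\prod_{l\in J}\lambda_l\Big)\sum_{l\notin J}\lambda_l\ \ge\ \Sigma_k\,\mathcal Z_{j-1}\qquad(1\le j\le k).$$

Thus $W\le bNk/\Sigma_k^2$, which proves the first claim. For the second, use $\Sigma_k\ge N-kb\ge N/2$. ∎

## Appendix E. Exact Initialization

**Proof of Theorem 10.** Expanding along the added diagonal gives $\det M=\sum_{S\subseteq Y\subseteq S\cup U}\det L_Y$. By Cramer's rule, for $Y\sim\pi$ and $y\in U$,

$$(M^{-1})_{yy}=\mathbb P(y\notin Y\mid Y\setminus U=S).$$

The algorithm therefore follows the chain rule and is exact. The order of the items is independent of the decisions, so given $U$, the set $S$ has probability $\det M/\det(I+L)$.

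Fix $U$ and an item $v$. Summing $\det M\cdot(M^{-1})_{vv}$ over all $S$ with $v\in S\cup U$ gives $\sum_{Y\not\ni v}\det L_Y$. Hence $\mathbb E[\operatorname{tr}M^{-1}\mid U]\le N$. Since $I_U\preceq M$,

$$\sum_{y\in U}\|M^{-1}e_y\|^2=\operatorname{tr}(M^{-1}I_UM^{-1})\le\operatorname{tr}M^{-1}.$$

When $|U|=j$, we thus have $\mathbb E\|M^{-1}e_y\|^2\le N/j$. The spectrum of $M$ lies in $[a,b+1]$. By (3.1), the iteration count $T_j$ of this call satisfies

$$\mathbb P(T_j>i)\le\frac{2(1+b)^2N}{a\,j\,(i+1)^4}.$$

Apply (B.1) and sum over $j$, using $\sum_{j\le N}(N/j)^{1/4}\le\frac43N$ and $\frac{16}9\,2^{1/4}<3$. ∎
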